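# Global Optimization of 3D Point Feature SLAM with Spherical Covariance Matrices: The Cost of Closing a Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

With spherical covariance matrices, point feature Simultaneous Localization and Mapping (SLAM) reduces to minimizing a linear function of the relative robot orientations. This paper studies the global solution of the reduced problem in 3D, with no bound on the noise. First, the reduced problem on a given coupling graph has a semidefinite relaxation that has data-independent constraints and is exact for all data if and only if the graph is a forest. In particular, no such relaxation, of any size, exists for the general least squares registration of three point sets. Second, for a fixed graph with a cycle and for bounded coefficients, the worst-case gap of the moment relaxation of order $r$ is exactly of order $r^{-4}$. The upper bound improves the $r^{-2}$ rate known for problems of this type. Third, for generic coefficients, two-step SLAM in 3D has exactly 64 complex stationary points. Its global minimum is the smallest real root of a polynomial with degree 64, and this degree cannot be lowered.

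*Key words:* 3D SLAM; point set registration; semidefinite relaxation; moment hierarchy; algebraic degree.

## 1 Introduction

Maximum likelihood SLAM is a nonconvex least squares problem, and a basic question is when its global optimum can be guaranteed. Wang, Huang, Khosoussi, Frese, Dissanayake & Liu (2015) showed that planar SLAM with spherical covariances reduces to a problem in the orientations alone. For two steps without orientation odometry, they obtained the global optimum at every noise level from a polynomial of degree 6. Their Remark 9 points to the 3D version, which extends the registration of two point sets (Arun, Huang & Blostein 1987; Horn 1987) to three.

Later guarantees have come mostly from semidefinite programming. Relaxations of registration and SLAM are exact when the noise is absent or small (Chaudhury, Khoo & Singer 2015; Rosen, Carlone, Bandeira & Leonard 2019), and they give efficient optimality certificates (Holmes & Barfoot 2023). Some small problems have relaxations that are exact for all data:

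- two point sets in 3D (Sanyal, Sottile & Sturmfels 2011);
- three point sets in the plane (see Dykema & Juschenko 2011, Corollary 2.8);
- averaging of three 3D rotations (Eriksson, Olsson, Kahl & Chin 2021).

Brynte, Larsson, Iglesias, Olsson & Kahl (2022) found rotation estimation problems on which the standard relaxation fails. Such examples leave open whether redundant constraints, extra variables or a higher order of the moment hierarchy (Lasserre 2001) restore exactness.

For that hierarchy, the gap at order $r$ is known to be $O(r^{-2})$ on spheres, tori and products of spheres (Fang & Fawzi 2021; Bach & Rudi 2023; Magron 2025). Bach and Rudi obtain faster rates when the minimizers are nondegenerate. On the hypercube, Baldi & Slot (2024) prove a lower bound of order $r^{-8}$. We know of no matching bounds for SLAM or registration.

This paper proves three results in 3D: (i) one loop rules out every always-exact semidefinite relaxation with data-independent constraints; (ii) on a graph with a loop, the worst-case gap of the moment hierarchy has the exact order $r^{-4}$; and (iii) for generic data, the three point set problem is solved by a polynomial with degree 64. The proof of (i) uses the obstruction discovered by Scheiderer (2018), in the semialgebraic form of Fawzi (2021). The new ingredient there is a family of SLAM instances on which the obstruction occurs.

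Section 2 formulates the problem and Section 3 constructs the instances. Sections 4, 5 and 6 prove the three results, and Section 7 concludes.

*Notations:* $\langle A,B\rangle=\mathrm{tr}(A^TB)$, summed over components for tuples of matrices, and $\|\cdot\|$ is the associated norm. $e_1,e_2,\dots$ are the standard basis vectors. "SOS" means a sum of squares of real functions. A spectrahedron is the solution set of a linear matrix inequality. "Generic" means outside a proper algebraic subset. In estimates, $c$ and $C$ are positive constants that may change from line to line and never depend on $r$ or $\varepsilon$.

## 2 Problem Formulation

### 2.1 The full and the reduced problems

Pose $i\in\{0,\dots,m\}$ has position $X_i\in\mathbb R^3$ and orientation $R_i\in SO(3)$, with $X_0=0$ and $R_0=I$. Feature $f$ has position $Y_f$. The SLAM graph is connected, the covariances are spherical, and the orientation part of the odometry is not used. The objective is

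$$F_Z=\sum_{(i,f)}w_{if}\|Y_f-X_i-R_iZ^i_f\|^2+\sum_{i=1}^m w_i\|X_i-X_{i-1}-R_{i-1}O_i\|^2. \tag{1}$$

The weights are fixed, and $Z$ collects the observations $Z^i_f$ and the odometry translations $O_i$. The odometry terms may be absent.

The positions enter through linear least squares. Eliminating them leaves a quadratic form, with matrix $Q\otimes I_3$, in the rotated measurements. The reduced objective is therefore

$$\bar F_Z(R)=c_0(Z)+f_B(R),\qquad f_B(R)=-\sum_{i<j}\langle B_{ij},R_i^TR_j\rangle, \tag{2}$$

where the $3\times3$ matrices $B_{ij}$ are quadratic in $Z$. This 3D form of the dimensionality reduction is known (Chaudhury et al. 2015; Holmes & Barfoot 2023).

For a graph $G$ on the poses, the *reduced problem on the coupling graph $G$* is the family of all $f_B$ with $B_{ij}=0$ off the edges of $G$. Define

$$K_G=\mathrm{conv}\{(R_i^TR_j)_{ij\in G}:R\in SO(3)^m\}.$$

**Definition 1** *A SLAM graph has a closed loop if there are a cycle of $k\ge3$ distinct poses and disjoint groups of six features, one group for each edge of the cycle, with the following property. The six features of a group are observed with unit weight from the same set of poses, and this set contains both ends of the edge.*

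Three scans with six features in each pairwise overlap form a closed loop. So do three scans of 18 common features.

### 2.2 Semidefinite relaxations

**Definition 2** *A semidefinite relaxation of a family of functions $\{F_Z\}$ consists of a spectrahedron $S$ and a map $\iota$ from the states into $S$, both independent of $Z$, together with affine functions $\ell_Z$ such that $\ell_Z\circ\iota=F_Z$. It is exact at $Z$ if $\inf_S\ell_Z=\min F_Z$.*

**Remark 1** *The size of $S$ and the map $\iota$ are arbitrary. The definition covers the standard relaxation, quaternion formulations, any finite set of redundant constraints or auxiliary variables, and each order of the moment hierarchy. It does not cover constraints that depend on the measured values.*

## 3 A Family of Hard Instances on a Loop

### 3.1 Realization by SLAM data

**Lemma 1** *Suppose the SLAM graph has a closed loop, and let $B$ range over the coefficients supported on its cycle. There are data $Z(B)$, a constant $\mu$, quadratic forms $q,q'$ and a function $M$ of the full state such that*

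$$F_{Z(B)}=F_{Z(0)}-\langle B,M\rangle+q(B),\qquad \bar F_{Z(B)}=\mu+f_B+q'(B). \tag{3}$$

*For every $R$, the positions that are optimal for $Z(0)$ give $M=(R_i^TR_j)_{ij}$.*

**Proof.** Suppose the group of the edge $ij$ is observed from $\nu$ poses. Label its features $(a,\pm)$ for $a=1,2,3$, and let $b_a^T$ be row $a$ of $B_{ij}$. Let pose $i$ measure $\pm e_a$ and pose $j$ measure $\pm\nu b_a/4$. Do this for every edge, and set all other measurements to zero.

Expanding (1) gives the first identity, where row $a$ of $M_{ij}$ is $\frac\nu2(Y_{a,+}-Y_{a,-})^TR_j$.

After minimization over $Y_{a,+}$ and $Y_{a,-}$, these two features contribute

$$2\Big(\sum_l\|X_l\|^2-\frac1\nu\Big\|\sum_lX_l\Big\|^2\Big)+2\Big(1+\frac{\nu^2}{16}\|b_a\|^2-\frac1\nu\Big\|R_ie_a+\frac\nu4R_jb_a\Big\|^2\Big),$$

where $l$ runs over the observing poses. The first part is nonnegative and vanishes when all $X_l=0$. The same holds for the remaining terms of (1), with the remaining features at the origin. The second part depends on $R$ only through $-e_a^TR_i^TR_jb_a$. This proves the second identity.

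For $B=0$ the optimal positions are $Y_{a,\pm}=\pm R_ie_a/\nu$, which gives the last claim. $\square$

### 3.2 The instances

Number the poses of a cycle $0,\dots,k-1$. Only relative orientations matter in this subsection, so we leave $R_0$ free. Put

$$a_i=\big(\cos\tfrac{\pi i}k,\ \sin\tfrac{\pi i}k,\ 0\big)^T,\qquad v_i=R_ia_i,$$

$$h(R)=k\cos\frac\pi k-\sum_{i=0}^{k-2}v_i^Tv_{i+1}+v_{k-1}^Tv_0.$$

Regard $a_i$ as a pure quaternion. On each edge $ij$ of the cycle, $a_i$ and $a_j$ are not parallel, so $1,a_i,a_j,a_ia_j$ form a basis of the quaternions. Write a unit quaternion of $R_i^TR_j$ as

$$q^{cc}-q^{sc}a_i+q^{cs}a_j-q^{ss}a_ia_j.$$

On the three edges $(0,1)$, $(1,2)$ and $(0,k-1)$, set $u_{ij}=q^{ss}+\varepsilon^2q^{cc}$. On the other edges, set $u_{ij}=q^{sc}-q^{cs}$. Define

$$p_\varepsilon=h+\sum_{ij}u_{ij}^2-\delta\varepsilon^4. \tag{4}$$

A quadratic form in a unit quaternion is an affine function of its rotation matrix. Hence $p_\varepsilon$ is a constant plus $f_{B_\varepsilon}$, where $B_\varepsilon$ is supported on the cycle and is bounded for $\varepsilon\le1$.

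Let $R_i(\phi_i)$ be the rotation by $2\phi_i$ about $a_i$, and write $c_i=\cos\phi_i$ and $s_i=\sin\phi_i$. At these rotations the relative quaternion is $(c_i-s_ia_i)(c_j+s_ja_j)$, so

$$(q^{cc},q^{sc},q^{cs},q^{ss})=(c_ic_j,\ s_ic_j,\ c_is_j,\ s_is_j).$$

Let $\mathcal T$ be the three-dimensional torus of such configurations with $\phi_2=\dots=\phi_{k-1}$. On $\mathcal T$ we have $h=0$ and

$$p_\varepsilon(\phi)=\sum_{0\le i<j\le2}(s_is_j+\varepsilon^2c_ic_j)^2-\delta\varepsilon^4. \tag{5}$$

Consequently, for each $x\in\mathbb R^3$,

$$\lim_{\varepsilon\to0}\varepsilon^{-4}p_\varepsilon(\varepsilon x)=P_\delta(x)\triangleq\sum_{0\le i<j\le2}(x_ix_j+1)^2-\delta. \tag{6}$$

**Lemma 2** *There is $\delta>0$, depending only on $k$, such that $p_\varepsilon\ge0$ on $SO(3)^k$ for all $0<\varepsilon\le1/5$.*

**Proof.** With the convention $v_k=-v_0$, the function $h$ equals the quadratic form

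$$\cos\frac\pi k\sum_{i=0}^{k-1}\|v_i\|^2-\sum_{i=0}^{k-1}v_i^Tv_{i+1}.$$

Its eigenvalues are $\cos\frac\pi k-\cos\frac{(2j+1)\pi}k\ge0$. Its kernel consists of the sequences $y\cos\frac{\pi i}k+y'\sin\frac{\pi i}k$ with $y,y'\in\mathbb R^3$.

Suppose $p_\varepsilon(R)<0$, and let $\eta=\sqrt\delta\,\varepsilon^2$. Then $h<\eta^2$ and every $|u_{ij}|<\eta$. In what follows $C$ depends only on $k$.

The sequence $(v_i)$ is within $C\eta$ of a kernel element. Since $\|v_i\|=1$ in at least three distinct directions modulo $\pi$, the Gram matrix of $y,y'$ is within $C\eta$ of $I$. So there is $U\in SO(3)$ with $\|v_i-Ua_i\|\le C\eta$, and each $U^TR_i$ is within $C\eta$ of some $R_i(\phi_i)$.

The functions $|u_{ij}|$ are Lipschitz, uniformly in $\varepsilon$. It follows that $|\sin(\phi_i-\phi_{i+1})|\le C\eta$ for $2\le i\le k-2$. A further move of size $C\eta$ therefore reaches a point of $\mathcal T$. If $\delta$ is small enough, this point satisfies

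$$|s_is_j+\varepsilon^2c_ic_j|\le C\eta\le\varepsilon^2/2,\qquad 0\le i<j\le2. \tag{7}$$

We may take all $c_i\ge0$. If all $|s_i|\le1/2$, choose a pair with $s_is_j\ge0$. The left side of (7) is then at least $3\varepsilon^2/4$, a contradiction.

Otherwise, by symmetry, $|s_2|>1/2$. Then (7) gives $|s_0|,|s_1|\le3\varepsilon^2$, and so

$$s_0s_1+\varepsilon^2c_0c_1\ge-9\varepsilon^4+\varepsilon^2(1-9\varepsilon^4)>\varepsilon^2/2.$$

This also contradicts (7). $\square$

**Lemma 3** *For every $\delta>0$, the polynomial $P_\delta$ is not a sum of squares of polynomials.*

**Proof.** Suppose $P_\delta=\sum g_l^2$. Each $g_l$ has degree at most 2. As $P_\delta$ has no term $x_i^4$, no $g_l$ contains $x_i^2$. As $P_\delta$ has no term $x_i^2$, it then follows that no $g_l$ contains the monomial $x_i$.

Each $g_l$ is thus a real combination of $1,x_0x_1,x_0x_2,x_1x_2$. So it is real at the point $\sqrt{-1}\,(1,1,1)$. But $P_\delta=-\delta<0$ at that point. $\square$

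From now on $\delta$ is fixed as in Lemma 2.

## 4 Exact Semidefinite Relaxations Exist Only on Forests

**Theorem 1**

*(a) The reduced 3D problem on $G$ has a semidefinite relaxation, in the sense of Definition 2, that is exact for all $B$ if and only if $G$ is a forest.*

*(b) Suppose a 3D SLAM graph has a closed loop. Then every semidefinite relaxation of the full objective (1), or of the reduced objective (2), fails to be exact on a nonempty open set of data $Z$.*

**Proof.** On a forest the relative orientations along the edges are independent. So $K_G$ is a product of copies of $\mathrm{conv}\,SO(3)$. Through quaternions, each copy is a linear image of the set of $4\times4$ positive semidefinite matrices with trace one. This gives an exact relaxation.

The negative statements are proved in three steps.

*Step 1: exactness gives a representation of $K_G$.* Consider a relaxation in (b) that is exact for all $Z$, and let $G$ be the cycle of the loop. Replace $S$ by its intersection with the affine hull of the image of $\iota$, which can only tighten the relaxation. Every function in the span of $1$ and the objectives now has a unique affine extension to that hull. In particular, $M$ in (3) has one. For the reduced objective we take $M=(R_i^TR_j)_{ij}$.

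Let $S_0=\{\xi\in S:\ell_{Z(0)}(\xi)=\mu\}$, which is a spectrahedron. Lemma 1 gives $M(S_0)\supseteq K_G$. For $\xi\in S_0$, exactness at $Z(\eta B)$ gives

$$\mu-\eta\langle B,M(\xi)\rangle\ge\mu+\eta\min f_B-O(\eta^2).$$

Dividing by $\eta$ and letting $\eta\downarrow0$, we get $-\langle B,M(\xi)\rangle\ge\min f_B$ for all $B$. Hence $M(S_0)=K_G$.

In (a), if $G$ contains a cycle, restrict $B$ to that cycle and apply the same argument with $S_0=S$. In both cases it remains to show that, for a cycle $G$, the set $K_G$ is not an affine image of a spectrahedron.

*Step 2: a representation gives a fixed space of squares.* This is the factorization argument of Gouveia, Parrilo & Thomas (2013). Suppose $K_G$ is the image of $\{\xi:A(\xi)\succeq0\}$. Restrict $\xi$ to the affine hull of this set, and restrict $A$ to its range at a relative interior point. The inequality is then strictly feasible.

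By semidefinite duality, every affine function that is nonnegative on $K_G$ pulls back to

$$\lambda+\langle\Lambda,A(\xi)\rangle=\lambda+\|\Lambda^{1/2}A(\xi)^{1/2}\|^2,\qquad\lambda\ge0,\quad\Lambda\succeq0.$$

Choose preimages $\xi(\phi)$ of the points of $\mathcal T$ semialgebraically in the coordinates $\tan\phi_i$. A semialgebraic function is analytic on a dense open set (Bochnak, Coste & Roy 1998). So $A(\xi(\phi))^{1/2}$ is analytic near some point $\tau$.

Right multiplication of each $R_i$ by $R_i(-\tau_i)$ preserves the class of nonnegative functions of the form constant plus $f_B$. It acts on $\mathcal T$ by translation. Hence there is one finite-dimensional space $W$ of functions analytic near $\phi=0$ such that every $p_\varepsilon(\phi)$ is, near $0$, a sum of squares of elements of $W$.

*Step 3: rescaling.* Choose a basis $g_1,\dots,g_N$ of $W$ whose lowest-degree homogeneous Taylor terms $\hat g_l$ are linearly independent. Let $d_l$ be their degrees, and put $g^\varepsilon_l(x)=\varepsilon^{-d_l}g_l(\varepsilon x)$. Then $g^\varepsilon\to\hat g$ pointwise, and

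$$\varepsilon^{-4}p_\varepsilon(\varepsilon x)=g^\varepsilon(x)^T\Lambda_\varepsilon\,g^\varepsilon(x),\qquad\Lambda_\varepsilon\succeq0.$$

Evaluate this identity at $N$ points where the vectors $\hat g(x)$ form a basis of $\mathbb R^N$. The left sides are bounded by (6), so $\Lambda_\varepsilon$ is bounded as $\varepsilon\to0$. A limit point $\Lambda\succeq0$ gives $P_\delta=\hat g^T\Lambda\hat g$, which contradicts Lemma 3.

Finally, for the tightened relaxation of Step 1, both $\ell_Z(\xi)$ and $\min F_Z$ are continuous in $Z$. A strict inequality $\ell_Z(\xi)<\min F_Z$ therefore persists on a neighbourhood of $Z$. $\square$

**Remark 2** *Under Gaussian noise, each fixed relaxation in (b) fails with positive probability. This probability can be very small, so the theorem is consistent with the known low-noise guarantees.*

## 5 The Gap of the Moment Relaxation Has Order $r^{-4}$

Let $\Sigma_r$ be the cone of functions on $SO(3)^m$ that are sums of squares of polynomials with degree at most $r$ in the matrix entries. The relaxation of order $r$ has the value

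$$f_B^{(r)}=\sup\{t:f_B-t\in\Sigma_r\}.$$

The Haar measure is strictly feasible for the dual moment problem. So $\Sigma_r$ is closed, and the moment relaxation with all valid equality constraints has the same value. Define the worst-case gap

$$\Gamma_r(G)=\sup\{\min f_B-f_B^{(r)}:\ B\text{ supported on }G,\ \|B\|\le1\}.$$

### 5.1 Two lemmas on sums of squares

The first lemma is an algebraic counterpart of the decomposition of nonnegative functions by Fefferman & Phong (1978), which suggested the exponent 4. Cubics with a quartic regularization term are also studied by Zhu & Cartis (2026). Here we need a constant that depends on the dimension only.

**Lemma 4** *For each $n$ there is $C_n$ with the following property. If $T$ has degree at most 3 and $T(x)+\|x\|^4\ge0$ on $\mathbb R^n$, then $T+C_n\|x\|^4$ is a sum of squares of polynomials.*

**Proof.** The cone of SOS quartics is closed. It is therefore enough to prove $L(T+C_n\|x\|^4)\ge0$ for every linear functional $L$ on quartics that is nonnegative on squares. By adding a small multiple of evaluation at $0$ and rescaling, we may assume $L(1)=1$.

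Put $\beta^4=L(\|x\|^4)$. We construct a random vector $\mathbf x$ that has the same moments as $L$ up to degree 3 and satisfies $\mathbb E\|\mathbf x\|^4\le C_n\beta^4$. This suffices, because then

$$L(T)=\mathbb E\,T(\mathbf x)\ge-\mathbb E\|\mathbf x\|^4\ge-C_n\beta^4.$$

Let $\bar x=L(x)$ and $y=x-\bar x$. Rotate the coordinates so that

$$D\triangleq L(yy^T)=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2),\qquad\sigma_1\ge\dots\ge\sigma_n\ge0.$$

The Cauchy–Schwarz inequality for $L$ gives $\|\bar x\|^2+\sum\sigma_i^2\le\beta^2$ and $L(y_i^2y_j^2)^{1/2}\le4\beta^2$. The third moments $\kappa_{ijl}=L(y_iy_jy_l)$ therefore satisfy

$$|\kappa_{ijl}|\le4\beta^2\sigma_{\max(i,j,l)}. \tag{8}$$

Tensor cubes span the symmetric 3-tensors. So we can fix, independently of $L$, unit vectors $z_1,\dots,z_N$ whose cubes form a basis, such that for each $l$ the cubes with $z_a\in\mathbb R^l=\mathrm{span}(e_1,\dots,e_l)$ span the symmetric 3-tensors on $\mathbb R^l$. Let $l(a)$ be the least $l$ with $z_a\in\mathbb R^l$.

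Write $\kappa=\sum_a\gamma_az_a^{\otimes3}$. The coefficient $\gamma_a$ does not depend on those entries of $\kappa$ whose indices are all below $l(a)$. By (8),

$$|\gamma_a|\le C\beta^2\sigma_{l(a)}.$$

Discard the indices with $\sigma_{l(a)}=0$, for which $\gamma_a=0$. For the others set

$$v_a=\frac{\sigma_{l(a)}}{\sqrt N}z_a,\qquad t_a=\frac{N^{3/2}\gamma_a}{\sigma_{l(a)}^3}.$$

Then $\sum v_av_a^T\preceq D$ and $\sum t_av_a^{\otimes3}=\kappa$.

Let $\zeta_a$ be independent random variables with mean zero, supported on the two roots of $\zeta^2=t_a\zeta+1$. Their second, third and fourth moments are $1$, $t_a$ and $1+t_a^2$. Let $\mathbf g$ be an independent centred Gaussian vector with covariance $D-\sum v_av_a^T$. The vector

$$\mathbf x=\bar x+\mathbf g+\sum_a\zeta_av_a$$

has the required moments up to degree 3. Moreover,

$$\mathbb E\|\zeta_av_a\|^4=(1+t_a^2)\,\sigma_{l(a)}^4/N^2\le C\beta^4.$$

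Minkowski's inequality now gives $\mathbb E\|\mathbf x\|^4\le C_n\beta^4$. $\square$

Let $\rho(R)=\sum_{i=1}^m\|R_i-I\|^2$. On $SO(3)^m$ this is an affine function with values in $[0,8m]$.

**Lemma 5** *For each $m$ and $d$ there are $C$ and $r_0$ such that $p+C\rho^2\in\Sigma_{r_0}$ for every polynomial $p$ with degree at most $d$ that satisfies $0\le p\le1$ on $SO(3)^m$.*

**Proof.** In the ring of polynomial functions on $SO(3)^m$, let $\mathfrak m$ be the ideal generated by the entries of the matrices $R_i-I$. Let $x\in\mathbb R^{3m}$ collect the independent entries of their skew-symmetric parts. These are local coordinates at the identity.

Since

$$(R_i-I)+(R_i-I)^T=-(R_i-I)^T(R_i-I),$$

each generator is linear in $x$ modulo $\mathfrak m^2$. Repeated substitution gives $p=T(x)+e$ with $\deg T\le3$ and $e\in\mathfrak m^4$. We choose $T$ and $e$ linearly in $p$, so both stay in bounded subsets of fixed finite-dimensional spaces.

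Near the identity $|e|\le C\|x\|^4$, so $T+C\|x\|^4\ge0$ on a fixed ball around $0$. The coefficients of $T$ are bounded, so after increasing $C$ this holds on all of $\mathbb R^{3m}$. By Lemma 4, $T+C'\|x\|^4$ is SOS for a uniform constant $C'$.

The remainder $e-C'\|x\|^4$ lies in $\mathfrak m^4$. It is a combination, with bounded coefficients, of a fixed finite list of products $gg'u$. Here $g$ and $g'$ are each a product of two generators, and $u$ is a monomial in the entries of $R$.

The function $\rho^2-g^2$ is SOS. So is $1-u^2$, by the unit length of the rows of $R_i$ and the identity $1-u^2v^2=(1-u^2)+u^2(1-v^2)$. Thus

$$2(\rho^2\pm gg'u)=(g\pm g'u)^2+(\rho^2-g^2)+(\rho^2-g'^2)+g'^2(1-u^2)$$

is SOS with bounded degree. Adding these representations completes the proof. $\square$

### 5.2 The rate

**Theorem 2** *For every coupling graph $G$ there is $C$ such that $\Gamma_r(G)\le Cr^{-4}$ for all $r\ge1$. If $G$ contains a cycle, there is also $c>0$ such that $\Gamma_r(G)\ge cr^{-4}$ for all $r\ge1$.*

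**Proof.** The sequence $\Gamma_r$ is nonincreasing. It is finite because $1\pm uv\in\Sigma_1$ for any two matrix entries $u,v$. It is therefore enough to treat large $r$.

*Upper bound.* Let $p=f_B-\min f_B$ with $\|B\|\le1$. Apply Lemma 5 to the left translates of $p$, divided by a constant. For every $U\in SO(3)^m$ this gives

$$p(R)+C\rho(U^TR)^2\in\Sigma_{r_0}, \tag{9}$$

where the product $U^TR$ is taken componentwise.

Define $\theta\in[0,\pi/2]$ by $\sin^2\theta=\rho/(8m)$. Fix an integer $l$ with $2l>3m+4$. For odd $s$, the Jackson-type kernel

$$J=(\sin s\theta/\sin\theta)^l$$

is a polynomial with degree at most $l(s-1)/2$ in $R$.

We have $|J|\le C\min(s,1/\theta)^l$ everywhere, and $|J|\ge cs^l$ for $\theta\le1/s$. The Haar measure of $\{\theta\le t\}$ is comparable to $t^{3m}$ for $t\le\pi/2$. Hence

$$\int J^2\ge cs^{2l-3m},\qquad\int J^2\rho^2\le Cs^{2l-3m-4}.$$

Multiply (9) by $J(U^TR)^2$ and integrate over $U$. By invariance of the Haar measure, neither integral depends on $R$. Therefore

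$$p+C\,\frac{\int J^2\rho^2}{\int J^2}\in\Sigma_{r_0+l(s-1)/2}.$$

The added constant is at most $Cs^{-4}$. Taking the largest odd $s$ with $r_0+l(s-1)/2\le r$ proves the upper bound.

*Lower bound.* Suppose $r^4\Gamma_r\to0$ along a subsequence. Choose $\varepsilon=\varepsilon_r$ such that $r\varepsilon\to0$ and $\Gamma_r/\varepsilon^4\to0$. Place the instance (4) on a cycle of $G$.

The coefficients $B_\varepsilon$ are bounded, and $p_\varepsilon\ge0$ by Lemma 2. Hence $p_\varepsilon+\delta\varepsilon^4/2\in\Sigma_r$ for large $r$ in the subsequence.

Restrict this representation to $\mathcal T$, keeping the other poses fixed and rotating the whole configuration so that the anchor pose is $I$. Put $\phi=\varepsilon x$. By (5), we obtain a vector-valued trigonometric polynomial $g$ with

$$\|g(x)\|^2=\varepsilon^{-4}p_\varepsilon(\varepsilon x)+\delta/2\le C(1+\|x\|)^4,\qquad x\in\mathbb R^3.$$

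Its frequencies have norm at most $\omega=Cr\varepsilon$, which tends to $0$.

Fix a Schwartz function $\psi$ whose Fourier transform equals one on the unit ball. Then $g=g*\psi_\omega$, where $\psi_\omega(x)=\omega^3\psi(\omega x)$. For every derivative $\partial^\alpha$ of order three,

$$\|\partial^\alpha g(x)\|\le C\omega^3\int|\partial^\alpha\psi(y)|\Big(1+\|x\|+\frac{\|y\|}\omega\Big)^2dy\le C\omega(1+\|x\|)^2.$$

The constants do not depend on the number of components of $g$.

Let $\hat g$ be the quadratic Taylor polynomial of $g$ at $0$. The last estimate gives $\|g(x)-\hat g(x)\|\to0$ for each $x$. By (6), $\|\hat g(x)\|^2\to P_{\delta/2}(x)$. The cone of SOS quartics is closed, so $P_{\delta/2}$ is SOS. This contradicts Lemma 3. $\square$

**Remark 3** *The upper bound holds for every fixed polynomial objective on $SO(3)^m$, with no assumption on its minimizers. The same proof applies to $SO(2)^m$, and so to planar SLAM. Unlike the constants of Fang & Fawzi (2021), ours are not explicit in the dimension.*

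## 6 Two-step SLAM in 3D

By Theorem 1, the three point set problem has no exact semidefinite formulation. This section gives its algebraic solution.

### 6.1 The optimization problem

Let $m=2$. Complex quaternions are $2\times2$ complex matrices, and the squared norm is the determinant. Thus $SO(3,\mathbb C)=\mathbb P^3\setminus\{\det=0\}$. Represent $R_0^TR_1$ by $x$ and $R_1^TR_2$ by $y$. Up to an additive constant,

$$f_B=\frac{A_1(x)}{\det x}+\frac{A_2(y)}{\det y}+\frac{A_3(xy)}{\det x\,\det y}, \tag{10}$$

where $A_1,A_2,A_3$ are arbitrary quadratic forms.

### 6.2 Polynomial representation

**Theorem 3** *Let $m=2$. For generic $B\in\mathbb C^{27}$, the function $f_B$ has exactly 64 stationary points in $SO(3,\mathbb C)^2$, all nondegenerate. There is an irreducible real polynomial $\chi(t,B)$, with degree 64 in $t$, such that for generic real $B$:*

*(a) the global minimum of $f_B$ is the smallest real root $t^*$ of $\chi(\cdot,B)$;*

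*(b) the minimizer is given by $R_i^TR_j=\dfrac{\partial\chi/\partial B_{ij}}{\partial\chi/\partial t}(t^*,B)$.*

*Every polynomial relation between $B$ and $\min f_B$ is a multiple of $\chi$.*

**Proof.** We count stationary points with logarithmic differential forms, following the method of Catanese, Hoşten, Khetan & Sturmfels (2006).

*Step 1: nondegeneracy.* The map $R\mapsto(R_i^TR_j)_{i<j}$ is an immersion. So the pairs $(R,B)$ with $R$ stationary form a vector bundle $\mathcal I$ of rank 21 over $SO(3,\mathbb C)^2$. It is smooth and irreducible, with dimension 27. By generic smoothness, all stationary points are nondegenerate for generic $B$.

*Step 2: compactification.* In $\mathbb P^3\times\mathbb P^3$, the divisors $Q_1=\{\det x=0\}$ and $Q_2=\{\det y=0\}$ meet transversally in $(\mathbb P^1)^4$. The locus $T_1=\{xy=0\}$ is the diagonal $\ker x=\mathrm{im}\,y$ in this intersection, so $T_1\cong(\mathbb P^1)^3$.

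Near a point of $T_1$, in suitable bases,

$$x=\begin{bmatrix}1&0\\\alpha&1\end{bmatrix}\begin{bmatrix}1&\beta\\0&u\end{bmatrix},\qquad y=\begin{bmatrix}w-\beta&-v\\1&0\end{bmatrix}\begin{bmatrix}1&\gamma\\0&1\end{bmatrix}.$$

Here $\det x=u$ and $\det y=v$. The product of the two middle factors is $\begin{bmatrix}w&-v\\u&0\end{bmatrix}$. So the entries of $xy$ generate the ideal $(u,v,w)$ of $T_1$.

Let $V$ be the blow-up along $T_1$, with exceptional divisor $\Delta_1=E$. Let $\Delta_0$ and $\Delta_2$ be the strict transforms of $Q_1$ and $Q_2$. These three divisors have normal crossings. Choose local equations $t_0,t_1,t_2$ with $u=t_0t_1$ and $v=t_1t_2$. The matrix $z=xy/t_1$ is regular and nonzero, and (10) becomes

$$f_B=\frac{t_2A_1(x)+t_0A_2(y)+t_1A_3(z)}{t_0t_1t_2}.$$

The numerators are sections of $H=\Delta_0+\Delta_1+\Delta_2$. They generate the ideal $(t_0,t_1,t_2)$ of $T_2=\Delta_0\cap\Delta_1\cap\Delta_2\cong T_1$.

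Let $\tilde V$ be the blow-up of $V$ along $T_2$, with exceptional divisor $E'$. On $\tilde V$ the numerators form a base-point-free system in $L=H-E'$. The pole divisor has multiplicity 2 on $E'$ and multiplicity 1 on the other three boundary components.

Let $\Omega$ be the bundle of 1-forms on $V$ with logarithmic poles on the boundary. Since $T_2$ is an intersection of boundary components, $\Omega$ pulls back to the corresponding bundle on $\tilde V$.

*Step 3: no solutions at infinity.* Locally on $\tilde V$, write $f_B=g/\prod\tau_i^{n_i}$, where the $\tau_i$ define the boundary and $n_i>0$. Then $df_B$ defines the section

$$dg-g\sum_in_i\,d\tau_i/\tau_i$$

of $\Omega\otimes L$. At a boundary zero of this section, both $g$ and its differential along the boundary stratum would vanish. Bertini's theorem excludes this for generic $B$. The number of stationary points is therefore

$$N=\int_{\tilde V}c_6(\Omega\otimes L)=\int_{\tilde V}\frac{c(\Omega)}{1-H+E'}, \tag{11}$$

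where $c(\cdot)$ denotes the total Chern class.

*Step 4: the Chern class.* Let $h_1,h_2$ be the hyperplane classes. On $T_1$, let $a,b,c$ be the point classes of the three factors, with $b$ belonging to the diagonal factor. Then

$$h_1=a+b,\quad h_2=b+c,\quad a^2=b^2=c^2=0,\quad\textstyle\int abc=1.$$

The normal bundle of $T_1$ in $Q_1\cap Q_2$ has class $2b$. So its full normal bundle has Chern roots $2h_1,2h_2,2b$.

The logarithmic cotangent bundle of $\mathbb P^3\times\mathbb P^3$ along $Q_1+Q_2$ has Chern class

$$\Theta=\prod_{i=1}^2\frac{(1-h_i)^4}{1-2h_i}=\prod_{i=1}^2(1-2h_i+2h_i^2).$$

It has the local basis $du/u,\ dv/v,\ dw,\ d\alpha,\ d\beta,\ d\gamma$. Replacing $dw$ by $dw/t_1$ gives a local basis of $\Omega$. The quotient of the two bundles is thus a line bundle on $E$ with class $E-2b$. By Riemann–Roch without denominators (Fulton 1998, Section 15.3),

$$c(\Omega)=\Theta\,\big(1+E(1+2b)\big).$$

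Also $H=2h_1+2h_2-E$. On $T_2$, the divisors $\Delta_0,\Delta_1,\Delta_2$ restrict to $2a,2b,2c$, and $c(\Omega)$ restricts to $(1-2a)(1-2b)(1-2c)$.

*Step 5: evaluation.* For a blow-up with smooth centre $T$, normal Chern roots $\nu_i$ and exceptional divisor $E$, the Segre class formula (Fulton 1998, Corollary 4.2.2) gives

$$\int\frac{\Phi\,E}{U+E}=\int_T\frac{\Phi}{\prod_i(U+\nu_i)}.$$

Here $\Phi$ and $U$ are classes on $T$, and $U$ has constant term one. Apply this to both blow-ups in (11), and put $s=a+b+c$. We obtain $N=I_1+I_2-I_3$, where

$$I_1=\int_{\mathbb P^3\times\mathbb P^3}\frac{\Theta}{1-2h_1-2h_2},$$

$$I_2=\int_{T_1}\frac{-2s(1+2b)(1+4ab+4bc)}{(1-2s)(1-2s-2b)},$$

$$I_3=\int_{T_2}\frac1{1-2s}\prod_{e\in\{a,b,c\}}\frac{1-2e}{1-2s+2e}.$$

With $(\omega_1,\omega_2,\omega_3)=(4,-8,8)$, the first integral is

$$I_1=\sum_{i,j=1}^3\omega_i\omega_j\binom{i+j}i=480.$$

Using $\int s^3=6$ and $\int bs^2=2$, the second is

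$$I_2=-2\int s\,(12s^2+20bs+4ab+4bc)=-2(72+40+8)=-240.$$

Since $a^2=b^2=c^2=0$, the third integrand equals

$$(1-2s)^{-4}\exp\Big(-2s-\frac{2s}{1-2s}\Big).$$

Its coefficient of $(2s)^3$ is $20-20+4-\frac13=\frac{11}3$. Hence $I_3=8\cdot6\cdot\frac{11}3=176$, and

$$N=480-240-176=64.$$

*Step 6: the polynomial.* The closure of the image of $\mathcal I$ under $(R,B)\mapsto(f_B(R),B)$ is an irreducible hypersurface defined over $\mathbb R$. Let $\chi=0$ be its equation.

Near a generic $B$, the 64 stationary points depend analytically on $B$. By stationarity, their values $t_\nu(B)$ satisfy

$$\partial t_\nu/\partial B_{ij}=-R_i^TR_j.$$

Different stationary points give different gradients, so the 64 functions $t_\nu$ are distinct. Thus $\chi$ has degree 64 in $t$, and its roots are simple for generic $B$.

Implicit differentiation gives the formula in (b) at each root. For real $B$, this formula shows that the real roots are exactly the values at the real stationary points. The minimum over the compact set $SO(3)^2$ is the least of these values, which proves (a) and (b).

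Finally, the graph of $B\mapsto\min f_B$ contains a real 27-dimensional piece of $\{\chi=0\}$. This piece is Zariski dense in the hypersurface, which proves the last claim. $\square$

### 6.3 Algorithm

For generic coefficients, Theorem 3 gives the following procedure.

**Algorithm 1:**

- **Step 1.** Eliminate the positions from (1) to obtain $B_{01},B_{02},B_{12}$.
- **Step 2.** Compute the 64 stationary points of (10), by elimination or by homotopy continuation.
- **Step 3.** Among the real ones, select the one with the least objective value.
- **Step 4.** Recover the positions by linear least squares.

**Remark 4** *For a two-step problem with a closed loop, Lemma 1 shows that the polynomial map $Z\mapsto B$ is onto. Under Gaussian noise, $B$ is then generic with probability one. The count 64 tells the solver when Step 2 is complete. The corresponding degrees are 4 for two point sets in 3D (Horn 1987) and 6 for three point sets in the plane (Wang et al. 2015). We have not expanded the coefficients of $\chi$ or implemented the algorithm.*

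## 7 Conclusions and Future Works

For 3D point feature SLAM with spherical covariances, a semidefinite relaxation of the reduced problem with data-independent constraints can be exact for all data precisely when the coupling graph is a forest. On a fixed graph with a cycle, the worst-case gap of the moment hierarchy is of order $r^{-4}$. The smallest problem with a cycle, the registration of three point sets, has algebraic degree 64.

The lower bounds are worst-case statements and do not measure how often relaxations fail on practical datasets. Open questions include the dependence of the constants in Theorem 2 on the number of poses, the algebraic degree for longer loops, and the largest possible number of local minima among the 64 stationary points.
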